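# Certified Variable Selection for Clustering with Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the model of Maugis, Celeux and Martin-Magniette, the clustering variables follow a Gaussian mixture and the other variables are linear regressions on a subset $J$ of them. We determine when a selection can be certified, that is, delivered with a finite-sample guarantee that it contains no irrelevant variable. We give a procedure whose familywise error rate is controlled for every sample size $n$ and dimension $Q$ as soon as $|J|\le r$. It fits no mixture and needs neither the number of clusters nor bounds on the parameters. For a fixed mixture on the clustering variables, and $r\to\infty$ with $\ln r=o(\ln Q)$, it is minimax optimal, constant included. Variable $j$ can be certified when $n$ is above $r\ln Q/I_j$ and not when it is below, where $I_j$ is given by an entropy formula. With no bound on $J$, the threshold is $n=Q$, however well separated the clusters are.

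**Key-words:** Variable selection, Model-based clustering, Linear regression, Familywise error rate, Sharp threshold

## 1 Introduction

A cluster analysis with variable selection returns a partition and a list of variables, and the list is often read as a scientific finding. Raftery and Dean (2006) gave it a precise meaning: a variable is discarded when a linear regression on the clustering variables accounts for it. Maugis, Celeux and Martin-Magniette (2007) let this regression use only a subset $J$ of the clustering variables. They proved that BIC recovers the variable roles when the dimension is fixed, the number and form of the components are known, and the parameters lie in a compact set. They also noted that two variables can exchange their roles in practice. Later developments are surveyed by Fop and Murphy (2018). These results do not say when one can assert, at a prescribed risk, that a listed variable is relevant.

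Three lines of work bear on this question. The first gives recovery guarantees in high dimension, for two components with a common variance matrix and under conditions on the signal (Azizyan *et al.*, 2015; Verzelen and Arias-Castro, 2017). The second tests for differences between estimated clusters (Gao *et al.*, 2024; Wang *et al.*, 2024; Chen and Gao, 2026). A redundant variable does differ between clusters, so such tests do not distinguish it from a relevant one. The third, mathematically the closest, concerns supervised sparse regression. There, inference on a coefficient must pay for the sparsity level over which validity is required, and the price is known up to constants under eigenvalue conditions (Cai and Guo, 2017; Bradic *et al.*, 2022; see also Xie and Huang, 2026). Reeves *et al.* (2019) found a sharp threshold for detecting a planted sparse regression.

In this paper, we construct a procedure which, with probability at least $1-\alpha$, selects only relevant variables. The guarantee holds for all $n$ and $Q$ and for every Gaussian mixture with $|J|\le r$. Our main result is that the procedure attains the optimal sample size

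$$n^\star=\frac{r\ln Q}{I_j}$$

for certifying variable $j$, and we identify the constant $I_j$. The cost of certification is thus set by the number of regressors allowed, while the number of clustering variables need not be bounded for validity. If $J$ is unrestricted, the same procedure succeeds as long as $Q/n$ stays below one. Beyond that ratio no procedure succeeds, even if only the false discovery rate is to be controlled. We also show that, for $n>2Q$, any clustering algorithm that scores variables can be made to control the false discovery rate. To our knowledge, neither finite-sample error control nor its limits were known for this notion of relevance.

Sections 2 and 3 define the variable roles and the certification problem. The procedures are described in Section 4 and their validity is proved in Section 5. Section 6 establishes the thresholds, and Section 7 evaluates them on examples. A discussion and two appendices close the paper. The classical results we use are stated in Appendix B as (B1)–(B6).

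## 2 Gaussian mixtures and variable roles

The rows $\mathbf y_1,\dots,\mathbf y_n$ of the data matrix $\mathbf y$ are independent copies of $Y\in\mathbb R^Q$. The density $p$ of $Y$ is a finite Gaussian mixture with positive definite variance matrices. Superscripts select variables, and $|A|$ is the cardinality of $A$. We say that $Y^U$ is a *Gaussian regression* on $Y^A$ if

$$Y^U=a+BY^A+\xi,\qquad \xi\sim\mathcal N(0,\Omega)\text{ independent of }Y^A,\quad \Omega\text{ positive definite}.$$

A variable is *irrelevant* if it is a Gaussian regression on all the others. Let $S_0$ be the set of relevant variables. The next lemma shows that $S_0$ is the smallest set of clustering variables for which the model of Maugis *et al.* holds.

**Lemma 1.** *$Y^{H^c}$ is a Gaussian regression on $Y^H$ if and only if $H\supseteq S_0$. In that case, $S_0$ is also the set of relevant variables of the law of $Y^H$.*

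*Proof.* Let $p_H$ be the density of $Y^H$. If the regression holds, $\ln p-\ln p_H$ is a quadratic polynomial, so $\partial_j\ln p$ is affine for all $j\notin H$.

Conversely, suppose these derivatives are affine. Integrating along a segment shows that $\ln p(y)-\ln p(y^H,0)$ is a quadratic polynomial. The conditional law of $Y^{H^c}$ is then Gaussian, with affine mean and constant variance.

In particular, $j$ is irrelevant exactly when $\partial_j\ln p$ is affine. Both assertions follow. □

We write $J_0\subseteq S_0$ for the set of variables that have a nonzero coefficient in the regression of $Y^{S_0^c}$ on $Y^{S_0}$.

## 3 Certifying variables

For $0\le r\le Q-1$, let $\mathcal M_r$ be the set of all such mixtures with $|J_0|\le r$. Nothing is assumed about the number of components, $|S_0|$, $B$ or $\Omega$. In $\mathcal M_0$ the irrelevant variables are independent of the relevant ones, as in Law *et al.* (2004). The class $\mathcal M_{Q-1}$ contains every mixture.

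A possibly randomized selection $\hat S$ is *honest at level $\alpha$ on $\mathcal M_r$* if

$$\mathbb P(\hat S\subseteq S_0)\ge1-\alpha\quad\text{for every law in }\mathcal M_r .$$

A weaker requirement is that the false discovery rate $\mathrm{FDR}=\mathbb E\big[|\hat S\setminus S_0|/\max(|\hat S|,1)\big]$ be at most $\alpha$.

Even a clearly bimodal variable may be irrelevant. It may equal $F$ plus Gaussian noise, where $F$ is a linear combination of $r$ other variables that each look like noise. An honest procedure has to exclude all explanations of this kind.

## 4 The certification procedure

### 4.1 The explanations in competition

Let $A$ and $C$ be sets of variables not containing $j$, and let $d=1+|A\cup C|$. Regress $\mathbf y^j$ on the constant and $\mathbf y^{A\cup C}$ by least squares. Let $\mathbf f$ be the fitted vector, let $h_1,\dots,h_n$ be the diagonal entries of the projection matrix, and let

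$$\mathbf e=\sqrt{n-d}\,(\mathbf y^j-\mathbf f)/\|\mathbf y^j-\mathbf f\|.$$

Define

$$T(j,A,C)=\Big\|\frac1n\sum_{i=1}^n \exp\{\mathrm i u'(\mathbf y_i^C,f_i)\}\Big[\exp(\mathrm i we_i)-\exp\{-w^2(1-h_i)/2\}\Big]\Big\|_{L^2},\tag{1}$$

where the norm is taken with respect to the standard Gaussian law of $(u,w)$. Set $T=0$ if $n\le d$.

The set $A$ is a candidate explanation of $j$, and $C$ holds the variables used to refute it. The statistic measures how far the residuals are from being Gaussian and independent of $(\mathbf y^C,\mathbf f)$. It combines the ideas of Henze and Zirkler (1990) and Sen and Sen (2014) with a leverage correction, which makes its null behavior free of $|A|$. Its square is a sum of $n^2$ elementary Gaussian integrals.

If $(\mathbf f,\mathbf e,h)$ is replaced in (1) by $(\tilde{\mathbf f},\tilde{\mathbf e},\tilde h)$ with $\tilde h_i\in[0,1]$, the triangle inequality gives

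$$|T-\tilde T|\le\frac{2\|\mathbf f-\tilde{\mathbf f}\|+\|\mathbf e-\tilde{\mathbf e}\|}{\sqrt n}+\frac1n\sum_i|h_i-\tilde h_i|.\tag{2}$$

### 4.2 The selection rule

As in Peters *et al.* (2016), a variable is selected when all explanations that omit it are rejected. Precisely, $j\in\hat S_r$ if, for every $A\not\ni j$ with $|A|=r$, there is a set $C\not\ni j$ such that

$$\sqrt n\,T(j,A,C)>3+\sqrt{8\ln\big(eQ^{|C|+1}/\alpha\big)}.\tag{3}$$

A polynomial-time version is given in Appendix A.

### 4.3 A filter for an arbitrary clustering algorithm

Suppose $n>2Q$. Let $\mathbf y_c$ be the centered data matrix, $\Gamma=\mathbf y_c'\mathbf y_c$, and $\delta$ the smallest eigenvalue of $\Gamma$. Draw $\mathbf V$ uniformly among the $n\times Q$ matrices whose columns are orthonormal and orthogonal to $\mathbf 1$ and $\mathbf y$. Put

$$\tilde{\mathbf y}=\mathbf y-\delta\,\mathbf y_c\Gamma^{-1}+\mathbf V(2\delta I-\delta^2\Gamma^{-1})^{1/2}.$$

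This is the knockoff matrix of Barber and Candès (2015), randomized as in Huang and Janson (2020). They use it with a response, and with either a linear model or Gaussian covariates. Here there is no response and $Y$ is not Gaussian.

Apply to the $2Q$ columns of $[\mathbf y,\tilde{\mathbf y}]$ any algorithm that treats columns symmetrically and gives each a score, such as the BIC difference of Maugis *et al.* Let $W_j$ be the score of $\mathbf y^j$ minus that of $\tilde{\mathbf y}^j$. Select $\hat S^{\rm ko}=\{j:W_j\ge w\}$, where $w$ is the smallest nonzero $|W_j|$ such that

$$1+|\{j:W_j\le -w\}|\le\alpha\,|\{j:W_j\ge w\}|.$$

If there is no such value, select nothing.

## 5 Validity of the procedures

**Theorem 1.** *For all $n$, $Q$ and $r$, the selection $\hat S_r$ is honest at level $\alpha$ on $\mathcal M_r$.*

*Proof.* Fix $j\notin S_0$ and a set $A\supseteq J_0$ with $|A|=r$ and $j\notin A$. Let $C\not\ni j$ be such that $n>d$, and let $\xi$ be the error in the regression of $Y^{S_0^c}$ on $Y^{J_0}$.

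The vector $Y^{A\cup C}$ is an invertible affine function of its relevant coordinates and of the $\xi^a$, $a\in(A\cup C)\setminus S_0$. Since $\xi$ is Gaussian and independent of $Y^{S_0}$, the variable $Y^j$ is a Gaussian regression on $Y^{A\cup C}$. Let $\sigma^2$ be its error variance.

Condition on $\mathbf y^{A\cup C}$ and $\mathbf f$. Then $\mathbf z=(\mathbf y^j-\mathbf f)/\sigma$ is distributed as $(I-\Pi)\varepsilon$, where $\Pi$ is the projection matrix and $\varepsilon\sim\mathcal N(0,I_n)$.

Let $T_0$ be (1) with $\mathbf z$ in place of $\mathbf e$. As $z_i\sim\mathcal N(0,1-h_i)$, the average inside the norm is centered for each $(u,w)$. Its gradient in $\varepsilon$ has squared norm at most $w^2/n$. Hence $\mathbb ET_0^2\le1/n$ by (B1).

By (2),

$$\sqrt n\,T\le\sqrt n\,T_0+\big|\,\|\mathbf z\|-\sqrt{n-d}\,\big|,$$

and the right side is a 2-Lipschitz function of $\varepsilon$. Its last term has second moment at most $\mathrm{Var}(\|\mathbf z\|^2)/(n-d)=2$, so the mean of the right side is less than 3. By (B1), inequality (3) has probability at most $\alpha/(eQ^{|C|+1})$.

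If $j\in\hat S_r$, then (3) holds for this $A$ and some $C$. Since $\sum_CQ^{-|C|}\le e$, summing over $C$ and $j$ gives the result. □

**Theorem 2.** *If $n>2Q$, then $\hat S^{\rm ko}$ has $\mathrm{FDR}\le\alpha$ for every law in $\mathcal M_{Q-1}$.*

*Proof.* Condition on $\mathbf y^{S_0}$. Let $\mathcal G$ be the group of orthogonal $n\times n$ matrices that fix $\mathbf 1$ and the columns of $\mathbf y^{S_0}$. The law of $\mathbf y$ is invariant under $\mathcal G$, and the construction of $\tilde{\mathbf y}$ is equivariant. So the law of $\mathbf M=[\mathbf y,\tilde{\mathbf y}]$ is invariant.

Let $\mathbf M^\ast$ be obtained by swapping $\mathbf y^j$ and $\tilde{\mathbf y}^j$ for all $j$ in some subset of $S_0^c$. Its law is also invariant. The two halves of $\mathbf M$ have equal column means. The centered Gram matrix of $\mathbf M$ has diagonal blocks $\Gamma$ and off-diagonal blocks $\Gamma-\delta I$. Therefore $[\mathbf 1,\mathbf M]$ and $[\mathbf 1,\mathbf M^\ast]$ have the same Gram matrix.

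They also share the columns $\mathbf 1$ and $\mathbf y^{S_0}$, so $\mathbf M$ and $\mathbf M^\ast$ lie in the same orbit of $\mathcal G$. Multiplying by an independent Haar element of $\mathcal G$ shows that they have the same law. Thus the law of $(W_j)$ is unchanged by sign changes outside $S_0$, and (B6) applies. □

## 6 Optimality of the procedure

Now $n\to\infty$, and $Q$, $r\ge1$, $\alpha$ and the law of $Y$ may depend on $n$. We fix a relevant variable $j$ and consider the following assumptions.

**(H1)** There is a fixed set $H\supseteq S_0$, with $|H|<Q$, such that the law $P=\sum_kp_k\mathcal N(\mu_k,\Sigma_k)$ of $Y^H$ does not depend on $n$.

By Lemma 1, $Y^{H^c}=a+BY^H+\xi$ with $\xi\sim\mathcal N(0,\Omega)$. The parameters $a,B,\Omega$ may vary with $n$. Let $B_j$ be column $j$ of $B$.

**(H2)** $\limsup\gamma_n\le\gamma<\infty$, where $\gamma_n$ is the maximum of $(\beta'B_j)^2/\beta'\Omega\beta$ over the nonzero vectors $\beta$ with at most $r$ nonzero entries.

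**(H3)** $\ln(Q/\alpha)=o(n)$.

The *redundancy* $\gamma_n$ is the best precision with which $r$ variables outside $H$ measure $Y^j$. It is zero if $H=S_0$ and $j\notin J_0$.

Put $C_0=H\setminus\{j\}$ and $X=Y^{C_0}$. Let $v$ be the residual variance of the best affine predictor of $Y^j$ from $X$. Let $\tau_k=1/(\Sigma_k^{-1})_{jj}$ and $\tau_\ast=\min_k\tau_k$.

For $0<\tau<\tau_\ast$, let $P_\tau$ be the mixture obtained by subtracting $\tau$ from entry $(j,j)$ of each $\Sigma_k$. This is exactly the range in which all these matrices stay positive definite. Writing $\mathrm{ent}$ for differential entropy, define

$$\Phi(\tau,m,b)=\mathrm{ent}(P)-\mathrm{ent}(P_\tau)+\tfrac12\big\{(m-b)^2(v-\tau)+b^2\tau-1-\ln(m^2\tau)\big\},$$

$$I_j(\gamma)=\inf\{\Phi(\tau,m,b):\ 0<\tau<\tau_\ast,\ m>0,\ b^2\le\gamma\}.\tag{4}$$

In particular,

$$I_j(0)=\inf_{0<\tau<\tau_\ast}\Big\{\mathrm{ent}(P)-\mathrm{ent}(P_\tau)+\tfrac12\ln\frac{v-\tau}{\tau}\Big\}.\tag{5}$$

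Proposition 3 below shows that $I_j(\gamma)>0$.

### 6.1 The threshold with a bound on the number of regressors

**Theorem 3.**

*(i) Assume (H1)–(H3), $r=o(n)$ and*
$$\limsup\frac{r\ln(eQ/r)}{n}<I_j(\gamma).$$
*Then $\mathbb P(j\in\hat S_r)\to1$.*

*(ii) Fix $P$, $j$ and $\gamma$. Assume $r\to\infty$, $\ln r=o(\ln Q)$ and*
$$\liminf\frac{r\ln Q}{n}>I_j(\gamma).$$
*There is a sequence of laws satisfying (H1) and (H2) under which every selection that is honest at level $\alpha$ on $\mathcal M_r$ has*
$$\mathbb P(j\in\hat S)\le\alpha+o(1).$$
*If $\gamma=0$, this holds for every sequence satisfying (H1) with $B_j=0$ and $\Omega$ diagonal.*

Both parts rest on one variational problem. Let $\nu$ be the law of a pair $(Y^H,G)$, with $Y^H\sim P$ and $G$ real. We say that $\nu$ *explains $j$ away* if there is a variable

$$F=\ell(X)+\kappa Y^j+tG,\qquad \ell\text{ affine},\quad t\ge0,\quad|\kappa|\le\sqrt\gamma\,t,\tag{6}$$

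such that $Y^j-F$ is centered Gaussian, possibly degenerate, and independent of $(X,F)$.

Let $\mathcal N$ denote the standard Gaussian law. Proposition 1, stated after the proof, shows that $I_j(\gamma)$ is the infimum of $\mathrm{KL}[\nu,P\otimes\mathcal N]$ over these laws.

*Proof of (i).* Choose $c$ with $\limsup r\ln(eQ/r)/n<c<I_j(\gamma)$. Let

$$\mathcal L=\{\nu:\mathrm{KL}[\nu,P\otimes\mathcal N]\le c\},$$

which is compact by (B2). Let $\mathcal B$ be the set of vectors $\beta$ with at most $r$ nonzero entries and $\beta'\Omega\beta=1$. Let $\nu_\beta$ be the empirical law of the pairs $(\mathbf y_i^H,\beta'\xi_i)$. By Proposition 2, the distance from $\nu_\beta$ to $\mathcal L$ tends to zero in probability, uniformly over $\mathcal B$.

Suppose $\mathbb P(j\notin\hat S_r)$ does not tend to zero. Using also the law of large numbers, we can choose one sample for each $n$ in a subsequence so that:

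- $j\notin\hat S_r$, and all regressions of $\mathbf y^j$ with $d<n$ have nonzero residuals;
- the distance from $\nu_\beta$ to $\mathcal L$ tends to zero uniformly over $\mathcal B$;
- the empirical law of $\mathbf y^H$ tends to $P$, and $\|\mathbf y^j\|^2/n$ is bounded.

The rest of the argument is deterministic. By (3) and (H3), there are sets $A_n$ of size $r$ with $T(j,A_n,C_0)\to0$. Write the fitted coefficients of the variables outside $H$ as $t_n\beta_n$, with $t_n\ge0$ and $\beta_n\in\mathcal B$. With $g_i=\beta_n'\xi_i$,

$$f_i=\ell_n(\mathbf y_i^{C_0})+\kappa_ny_i^j+t_ng_i,\qquad y_i^j=f_i+\sigma_ne_i.\tag{7}$$

Here $\ell_n$ is affine, $|\kappa_n|\le\sqrt{\gamma_n}\,t_n$, and $\sigma_n$ is bounded because $d=o(n)$.

Since $\|\mathbf f\|\le\|\mathbf y^j\|$ and $\|\mathbf e\|^2\le n$, the empirical laws of $(\mathbf y_i^H,g_i,f_i,e_i)$ are tight. Along a further subsequence, $\sigma_n\to\sigma$ and these laws converge to that of a vector $(Y^H,G,F,E)$. We have $Y^H\sim P$ and $Y^j=F+\sigma E$. The law $\nu$ of $(Y^H,G)$ belongs to $\mathcal L$, so it has a density.

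The coefficients of the first relation in (7) are bounded. Otherwise, dividing by their norm and passing to the limit would give a nontrivial affine relation between $Y^H$ and $G$. Extracting once more, we find that $F$ has the form (6).

Finally, $\sum_ih_i/n=d/n\to0$. By (2) and dominated convergence, $T\to0$ implies

$$\mathbb E\Big[e^{\mathrm iu'(X,F)}\big(e^{\mathrm iwE}-e^{-w^2/2}\big)\Big]=0$$

for almost all $(u,w)$, and hence for all of them by continuity. So $E$ is standard Gaussian and independent of $(X,F)$. Thus $\nu$ explains $j$ away, and Proposition 1 gives $\mathrm{KL}[\nu,P\otimes\mathcal N]\ge I_j(\gamma)>c$. This contradicts $\nu\in\mathcal L$. □

*Proof of (ii).* We hide a regression among the noise variables, as in Cai and Guo (2017) and Bradic *et al.* (2022). The sharp constant is obtained from a fractional moment and hypercontractivity.

Choose $(\tau,m,b)$ admissible in (4), and $c$, such that $\Phi(\tau,m,b)<c<\liminf r\ln Q/n$. Let $\psi$ be the density with respect to $P\otimes\mathcal N$ of the law $\nu_{\tau,m,b}$ of Proposition 1. Put $q=r-|C_0|$ and $N=Q-|H|$.

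*The laws.* Under $\mathbb P_0$, let $Y^H\sim P$ and

$$Y^a=bY^j/\sqrt q+\xi^a\qquad(a\notin H),$$

where the $\xi^a$ are independent standard Gaussians, independent of $Y^H$. Then $\gamma_n=b^2r/q\to b^2$, so (H1) and (H2) hold.

For nonempty $U\subseteq H^c$, put $g^U=|U|^{-1/2}\sum_{a\in U}\xi^a$. For $A\subseteq H^c$ with $|A|=q$, let $\mathbb P_A$ be the law of the sample with density

$$L_A=\prod_i\psi(\mathbf y_i^H,g_i^A)$$

with respect to $\mathbb P_0$.

Under $\mathbb P_A$, the pair $(Y^H,g^A)$ has the representation (10) below. Hence $q^{-1/2}\sum_{a\in A}Y^a=mF-\ell(X)$. The projection of $Y^A$ orthogonal to $(1,\dots,1)$ is independent Gaussian noise. So $(X,Y^A)$ is a nondegenerate Gaussian mixture, and $F$ is an affine function of it.

Since $Y^j=F+\sqrt\tau E$, all the other variables, $Y^j$ included, are a Gaussian regression on these $r$ variables. By Lemma 1, the law lies in $\mathcal M_r$ and $j$ is irrelevant for it. Therefore $\mathbb P_A(j\in\hat S)\le\alpha$.

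It remains to show that the uniform average $\bar{\mathbb P}$ of the $\mathbb P_A$ approaches $\mathbb P_0$ in total variation. Let $\bar L$ be its density.

*Conditioning.* For $0\le\rho\le1$ and $G'\sim\mathcal N$, define

$$\psi_\rho(y,g)=\mathbb E\,\psi\big(y,\sqrt\rho\,g+\sqrt{1-\rho}\,G'\big).$$

Note that $\psi_0=1$. For nonempty $U\subseteq A$, let $L_U=\prod_i\psi_{|U|/q}(\mathbf y_i^H,g_i^U)$, and let $L_\emptyset=1$. Integrating out the variables outside $H\cup A$ gives

$$\mathbb E_A[L_{A'}\mid\mathbf y^H,\xi^A]=L_{A\cap A'}.$$

A uniformly drawn $A'$ contains a given $U$ with probability at most $(q/N)^{|U|}$. Thus

$$\mathbb E_A[\bar L\mid\mathbf y^H,\xi^A]\le1+V,\qquad V=\sum_{\emptyset\ne U\subseteq A}(q/N)^{|U|}L_U.\tag{8}$$

*A fractional moment.* For $0<\lambda\le1$, let

$$M(y)=\int\psi(y,\cdot)^{1+\lambda}d\mathcal N,\qquad M=\int M(y)\,dP(y)\ge1.$$

By the bound on $\psi$ in Proposition 1, $M$ is finite for small $\lambda$. By monotone convergence, $(M-1)/\lambda\to\Phi(\tau,m,b)$ as $\lambda\downarrow0$. Fix $\lambda$ such that $(1+\lambda)\ln M\le\lambda c$.

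Apply (B3), and then Jensen's inequality for the probability measure $\psi(y,\cdot)\,d\mathcal N$:

$$\int\psi_\rho(y,\cdot)^{1+\lambda}d\mathcal N\le\Big(\int\psi(y,\cdot)^{1+\rho\lambda}d\mathcal N\Big)^{\frac{1+\lambda}{1+\rho\lambda}}\le M(y)^{\frac{\rho(1+\lambda)}{1+\rho\lambda}}.$$

The last exponent is at most one. By Jensen's inequality again, the integral over $y$ is at most $M^{\rho(1+\lambda)}\le e^{\lambda c\rho}$. Since $L_U=\mathbb E_0[L_A\mid\mathbf y^H,\xi^U]$,

$$\mathbb E_AL_U^\lambda=\mathbb E_0L_U^{1+\lambda}\le e^{\lambda cn|U|/q}.$$

As $x\mapsto x^\lambda$ is subadditive,

$$\mathbb E_AV^\lambda\le(1+z^\lambda)^q-1,\qquad z=\frac qN\,e^{cn/q}.\tag{9}$$

The choice of $c$ and $\ln r=o(\ln Q)$ give $z\le Q^{-\epsilon}$ for some $\epsilon>0$ and all large $n$. Hence $qz^\lambda\to0$, and $V\to0$ in probability.

*Conclusion.* As in soft-covering arguments (Cuff, 2013), we apply the conditional Jensen inequality to (8). By symmetry in $A$,

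$$\mathbb E_0\bar L^{1/2}=\mathbb E_A\bar L^{-1/2}\ge\mathbb E_A(1+V)^{-1/2}\to1.$$

The Hellinger affinity tends to one, so the total variation distance tends to zero.

When $\gamma=0$, we have $b=0$. Rescale each $Y^a$, $a\notin H$, and add to it an affine function of $X$. This carries $\mathbb P_0$ to any law with $B_j=0$ and $\Omega$ diagonal. Under each $\mathbb P_A$, it preserves the regression on $(X,Y^A)$. The last assertion follows. □

**Proposition 1.** *Every $\nu$ that explains $j$ away satisfies $\mathrm{KL}[\nu,P\otimes\mathcal N]\ge I_j(\gamma)$.*

*Conversely, let $(\tau,m,b)$ be admissible in (4). Take $(X,F)\sim P_\tau$ and an independent $E\sim\mathcal N$, and set*

$$Y^j=F+\sqrt\tau E,\qquad G=mF-bY^j-\ell(X),\tag{10}$$

*where $\ell(X)$ is the best affine predictor of $mF-bY^j$. The law $\nu_{\tau,m,b}$ of $(Y^H,G)$ explains $j$ away and has divergence $\Phi(\tau,m,b)$. Its density with respect to $P\otimes\mathcal N$ satisfies $0<\psi(y,g)\le\mathrm{const}\cdot e^{g^2/2}$.*

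*Proof.* We may assume the divergence is finite, so that $\nu$ has a density. If $t=0$ in (6), then $\kappa=0$ and $Y^j$ is a Gaussian regression on $X$, which Lemma 1 excludes. So $t>0$. Then $(X,Y^j,F)$ has a density, and $\tau=\mathrm{Var}(Y^j-F)>0$.

By independence, the characteristic function of $(X,F)$ is

$$\chi(\theta)=\sum_kp_k\exp\{\mathrm i\theta'\mu_k-q_k(\theta)/2\},\qquad q_k(\theta)=\theta'\Sigma_k\theta-\tau\theta_j^2 .$$

Suppose $q_\ast=\min_kq_k(\theta)\le0$ for some $\theta\ne0$. By the Riemann–Lebesgue lemma, $e^{x^2q_\ast/2}\chi(x\theta)\to0$ as $x\to\infty$. But this function differs by $o(1)$ from $\sum_{k:q_k(\theta)=q_\ast}p_ke^{\mathrm ix\theta'\mu_k}$, whose mean square over long intervals has a positive limit. This is a contradiction. Hence $\tau<\tau_\ast$ and $(X,F)\sim P_\tau$.

Thus $\nu$ has the form (10), with $m=1/t$, $b=\kappa/t$ and some affine $\ell$. Its Lebesgue density is $m^{-1}p_\tau(x,f)\,\phi(y^j-f\mid0,\tau)$, where $p_\tau$ is the density of $P_\tau$ and $\phi$ is the Gaussian density. Therefore

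$$\mathrm{KL}[\nu,P\otimes\mathcal N]=\mathrm{ent}(P)-\mathrm{ent}(P_\tau)+\tfrac12\{\mathbb EG^2-1-\ln(m^2\tau)\}.$$

Since $G=(m-b)F-\ell(X)-b\sqrt\tau E$, we have $\mathbb EG^2\ge(m-b)^2(v-\tau)+b^2\tau$, with equality for the best predictor. This proves both statements on the divergence.

Finally, the conditional law of $F$ given $Y^H$ is a Gaussian mixture with the fixed variances $\tau(1-\tau/\tau_k)$. So the conditional density of $G$ is positive and bounded, which gives the bound on $\psi$. □

**Proposition 2.** *In the setting of the proof of Theorem 3(i), $\sup_{\beta\in\mathcal B}\mathrm{dist}(\nu_\beta,\mathcal L)\to0$ in probability, where $\mathrm{dist}$ is the bounded Lipschitz distance.*

*Proof.* Let $r'=\min(r,Q-|H|)$. For some $c'<c$ and all large $n$, there are at most $(eQ/r)^r\le e^{c'n}$ supports of size $r'$. On a given support, the vectors $(\beta'\xi_i)_i$ have the form $\mathbf Z\theta$, where $\mathbf Z$ is an $n\times r'$ standard Gaussian matrix and $\|\theta\|=1$. By (B1), with probability tending to one, all these matrices have norm at most $(2+\sqrt{2c})\sqrt n$.

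Fix $\eta\in(0,1)$, and take an $\eta$-net of the unit sphere with at most $(3/\eta)^r=e^{o(n)}$ points. For one support and one net point, $\nu_\beta$ is the empirical law of a sample from $P\otimes\mathcal N$. By (B2), it is at distance at least $\eta$ from $\mathcal L$ with probability at most $e^{-cn+o(n)}$. A union bound excludes this for all supports and net points.

Moving $\theta$ by $\eta$ moves $\nu_\beta$ by at most $(2+\sqrt{2c})\eta$. Since $\eta$ is arbitrary, the result follows. □

Theorems 1 and 3(i) give consistency in very high dimension, with no compactness assumption and an unknown number of components.

**Corollary 1.** *Assume (H1), (H3), and (H2) for each $j\in S_0$. If $r\ge|J_0|$ is fixed and $\alpha\to0$, then $\mathbb P(\hat S_r=S_0)\to1$.*

Comparing this with Theorem 3(ii) shows that an honest procedure cannot adapt to $|J_0|$. It pays for the declared bound $r$ even when $J_0$ is empty.

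**Remark about larger $r$.** In the proof of (ii), take $b=0$ and $m$ so small that $G$ has variance below one in every component. Then $M$ is finite for $\lambda=1$, and (9) holds with $c=2\ln M$. So the conclusion of (ii) also holds when $r\to\infty$, $r^2=o(Q)$ and $n\le c_P\,r\ln(Q/r^2)$, for a constant $c_P>0$. The order $r\ln Q$ is therefore optimal for $r\le Q^{\theta}$, for any $\theta<1/2$.

### 6.2 The threshold without a bound

**Theorem 4.**

*(i) Let $r=Q-1$. Under (H1)–(H3), if $\limsup Q/n<1$, then $\mathbb P(j\in\hat S_r)\to1$.*

*(ii) Let $\hat S$ have $\mathrm{FDR}\le\alpha$ on $\mathcal M_{Q-1}$. For every Gaussian mixture with $s=|S_0|\ge1$ and $Q>n+3s+1$,*

$$\mathbb P(\hat S\neq\emptyset)\le2\alpha+\sqrt{\alpha(e^{c}-1)},\qquad c=\frac{s^2n}{2(Q-n-3s-1)}.$$

In particular, if $s$ is fixed, $\liminf Q/n>1$ and $\alpha\to0$, then with probability tending to one nothing is selected.

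*Proof of (i).* Passing to subsequences, assume $Q/n\to\pi<1$ and $\gamma_n\to b^2$ with $b\ge0$. The only set $A$ consists of all variables but $j$. Without changing the regression space, we can replace the variables outside $H$ by $\mathbf x=\sqrt{\gamma_n}\,\mathbf y^j+\xi^0$ and $Q-|H|-1$ noise columns. Here $\xi^0$ and these columns are independent standard Gaussian vectors, independent of $\mathbf y^H$.

Let $\mathbf z$ be the residual of $\mathbf y^j$ on $(\mathbf 1,\mathbf y^{C_0},\mathbf x)$. Up to $o_P(\sqrt n)$ in norm, it is a sample of the population residual

$$Z=Y^j-\ell(X)-\beta_0(bY^j+\xi^0),$$

which has variance $\sigma^2>0$.

In the orthogonal complement of $(\mathbf 1,\mathbf y^{C_0},\mathbf x)$, the projected noise columns span a uniformly distributed subspace. Hence

$$\mathbf y^j-\mathbf f=(1-\Lambda)\mathbf z-\sqrt{\Lambda(1-\Lambda)}\,\|\mathbf z\|\,\omega .$$

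Here $\Lambda$ has the Beta law with parameters $(Q-|H|-1)/2$ and $(n-Q)/2$, or is zero if there is no noise column, and it tends to $\pi$ in probability. The vector $\omega$ is uniform on the unit sphere of a subspace of codimension $|H|+2$. So $\sqrt n\,\omega$ can be coupled, within $O_P(1)$, with a standard Gaussian vector independent of $(\mathbf y^H,\xi^0)$.

It follows that $\|\mathbf y^j-\mathbf f\|^2/(n-Q)\to\sigma^2$. Also, $h_i=h_i^0+(1-h_i^0)\Lambda_i$, where $\sum_ih_i^0=|H|+1$ and each $\Lambda_i$ has the law of $\Lambda$. Thus $n^{-1}\sum_i|h_i-\pi|\to0$ in probability.

Let $R=(1-\pi)Z-\sigma\sqrt{\pi(1-\pi)}\,G'$, with $G'\sim\mathcal N$ independent, and let $F=Y^j-R$. By (2) and the law of large numbers,

$$T(j,A,C_0)\to\Big\|\mathbb E\Big[e^{\mathrm iu'(X,F)}\big(e^{\mathrm iwR/\sigma}-e^{-w^2(1-\pi)/2}\big)\Big]\Big\|_{L^2}$$

in probability. By (H3), it suffices to show that this limit is positive.

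If it were zero, $R$ would be centered Gaussian and independent of $(X,F)$. Now $F$ is an affine function of $X$ plus $\kappa Y^j+tG$, where $G\sim\mathcal N$ is independent of $Y^H$. Moreover, $t=0$ forces $\pi=\beta_0=0$, and then $\kappa=0$. So $P\otimes\mathcal N$ itself would explain $j$ away for some finite redundancy $\gamma'$. Proposition 1 would give $I_j(\gamma')\le0$, contradicting Proposition 3(a). □

*Proof of (ii).* Put $d=Q-2s$. Since $B$ has rank at most $s$, an invertible affine map turns the irrelevant variables into $(X_1,X_2)\in\mathbb R^s\times\mathbb R^d$, where

$$X_1=\tilde BY^{S_0}+\zeta_1,\qquad X_2=\zeta_2,$$

and $(\zeta_1,\zeta_2)$ is standard Gaussian and independent of $Y^{S_0}$. For small $\tau>0$, write $Y^{S_0}=F+\sqrt\tau E$, with $F$ a nondegenerate Gaussian mixture and $E\sim\mathcal N(0,I_s)$ independent of it.

Take $\eta>0$ and a $d\times s$ matrix $V$ with orthonormal columns. Modify the law by setting

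$$X_2=(I-VV')\zeta_2+\eta VF.$$

Then $X_2$ is a nondegenerate Gaussian mixture and $F=V'X_2/\eta$. So $(Y^{S_0},X_1)$ is a Gaussian regression on $X_2$, and $Y^{S_0}$ is a Gaussian regression on $(X_1,X_2)$. All the variables of the original $S_0$ have become irrelevant. Hence

$$\varphi=|\hat S\cap S_0|/\max(|\hat S|,1)$$

has mean at most $\alpha$ under each modified law.

Draw $V$ uniformly, and condition on the samples of $F$, $E$ and $\zeta_1$. Under both the original law and the averaged modified law, the $n\times d$ matrix $\mathbf X_2$ is invariant under right multiplication by orthogonal matrices. Its law given $\mathbf W=\mathbf X_2\mathbf X_2'$ is therefore the same in both cases.

Under the original law $\mathbb P$, the matrix $\mathbf W$ is Wishart with $d$ degrees of freedom. After modification, it is Wishart with $d-s$ degrees of freedom, translated by $\eta^2\mathbf F\mathbf F'$. Translation is continuous in $L^1$, so as $\eta\to0$ the averaged law converges in total variation to a law $\mathbb P_\ast$. We have $\mathbb E_\ast\varphi\le\alpha$.

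By (B5), $L=d\mathbb P/d\mathbb P_\ast$ is proportional to $(\det\mathbf W)^{s/2}$, and

$$\ln\mathbb E_\ast L^2=\sum_{k=d-s-n+1}^{d-s}\ln\frac{\Gamma(k/2+s)\,\Gamma(k/2)}{\Gamma((k+s)/2)^2}\le\sum_{k=d-s-n+1}^{d-s}\frac{s^2}{2(k-2)}\le c.$$

The first inequality uses $(\ln\Gamma)''(x)\le1/(x-1)$ for $x>1$. By the Cauchy–Schwarz inequality,

$$\mathbb E\varphi=\mathbb E_\ast\varphi+\mathbb E_\ast[\varphi(L-1)]\le\alpha+\sqrt{\alpha(e^c-1)}.$$

Finally, $\mathbb P(\hat S\ne\emptyset)=\mathbb E\varphi+\mathrm{FDR}$. □

## 7 Examples

Let $D_j=\frac12\ln(2\pi ev)-\mathrm{ent}(Y^j\mid X)$. This is the expected log-likelihood gain per observation from treating $j$ as a clustering variable rather than regressing it on $X$. It is the population counterpart of the BIC difference of Maugis *et al.*, divided by $2n$. Being a Kullback–Leibler divergence, it is positive when $j$ is relevant.

Let $\mathcal E(P)$ be the conditional entropy of the component label given $Y^H$. The following bounds are proved in Appendix B.

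**Proposition 3.**

*(a) $I_j(\gamma)\ge\dfrac{1-e^{-2D_j}}{11(1+\gamma v)}>0$.*

*(b) If $\gamma\tau_\ast>1$, then $I_j(\gamma)\le-\frac12\ln\{1-1/(\gamma\tau_\ast)\}$.*

*(c) $\operatorname{arccosh}(e^{D_j})\le I_j(0)\le\operatorname{arccosh}\sqrt{v/\tau_\ast}$. If all the $\tau_k$ are equal, the upper bound exceeds $I_j(0)$ by at most $\mathcal E(P)$.*

**First example.** Consider the simulation of Law *et al.* (2004), also used by Maugis *et al.* It has four equiprobable components with identity variance and means $(0,3)$, $(1,9)$, $(6,4)$, $(7,10)$, completed by independent noise variables.

For both clustering variables, $\tau_\ast=1$ and $v=10.25-9/10.25$, so $\operatorname{arccosh}\sqrt v=1.784\ldots$ The inequality $\ln(1+x)\le\sqrt x$ gives

$$\mathcal E(P)\le\max_k\sum_{l\ne k}e^{-\|\mu_k-\mu_l\|^2/8}<0.022.$$

In the regime of Theorem 3(ii), the threshold therefore lies between $0.56\,r\ln Q$ and $0.57\,r\ln Q$.

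**Second example.** Maugis *et al.* discuss the exchange of roles between $Y^1$ and $Y^3=3Y^1+\epsilon$. The redundancy of $Y^1$ there is $\gamma=9/\mathrm{Var}(\epsilon)$. By (a) and (b), $I_j(\gamma)$ is of exact order $1/\gamma$ for large $\gamma$. The roles stay identifiable, but the worst-case sample size needed to certify them is proportional to $\gamma\,r\ln Q$.

## 8 Discussion

The set $J$ was introduced to make the regression parsimonious. Our results show that it also decides what can be asserted about the variable roles. With $n$ above $Q$, relevance can be certified with no assumption beyond the mixture model. With $Q$ above $n$ and few relevant variables, some restriction is necessary. The restriction $|J_0|\le r$ suffices, at the price given by Theorem 3.

The results have limits. Theorems 1, 2 and 4(ii) hold in finite samples, but the power statements keep the law of the clustering variables fixed. The constant $I_j(\gamma)$ is proved optimal only for $r\to\infty$ with $\ln r=o(\ln Q)$. We have not studied the power of the filter of Section 4.3, which depends on the chosen algorithm. Validity relies on the Gaussian linear form of the regression, and a variable that departs from this form counts as relevant.

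Finally, the optimal rule enumerates subsets. Our guarantee for its polynomial-time version needs of order $r^2\ln Q$ observations. The evidence of Kelner *et al.* (2024) on related Gaussian problems suggests that this gap may be unavoidable, but we do not prove it.

# Appendices

## A A polynomial-time version

Fix $j$ and $C\not\ni j$ with $|C|+1<n$. For $a\notin C$, let $\mathbf z^a$ be the residual of $\mathbf y^a$ on $(\mathbf 1,\mathbf y^C)$. Let $\mu$ be the largest absolute correlation between two distinct such residuals, and let $\delta=\mu\sqrt{2r}$.

Suppose $r\mu\le1/2$ and $r\le n$. Every correlation matrix of at most $r$ residuals then has eigenvalues at least $1/2$. So adding $r$ regressors moves $\mathbf f$ by at most $\delta\|\mathbf z^j\|$. It moves $\mathbf e$ by at most $2\delta\sqrt n+\sqrt r$, and increases the $h_i$ by at most $r$ in total. By (2),

$$\min_{|A|=r}T(j,A,C)\ge T(j,\emptyset,C)-2\delta\big(1+\|\mathbf z^j\|/\sqrt n\big)-2\sqrt{r/n}.\tag{11}$$

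Fix an integer $c_0$. Select $j$ if, for some $C$ with $|C|\le c_0$, these conditions hold and (3) is satisfied with $T$ replaced by the right side of (11).

**Proposition 4.** *This rule is honest at level $\alpha$ on $\mathcal M_r$, and its cost is polynomial in $n$ and $Q$. Assume (H1), (H3), $c_0\ge|C_0|$, $B_j=0$ and $\Omega$ diagonal. If $r\to\infty$ and $n\ge36r^2\ln Q$, the rule selects $j$ with probability tending to one.*

*Proof.* By (11), the selection is contained in $\hat S_r$. Only $O(Q^{c_0+1})$ pairs $(j,C)$ are examined.

Take $C=C_0$. Given $\mathbf y^H$, the $\mathbf z^a$ with $a\notin H$ have independent uniform directions in dimension $n-|H|$. Each absolute correlation exceeds $x$ with probability at most $2e^{-(n-|H|)x^2/2}$. Hence $\mu\le3\sqrt{\ln Q/n}\le1/(2r)$ with probability tending to one.

The correction terms in (11) then tend to zero. The statistic $T(j,\emptyset,C_0)$ converges in probability, and its limit vanishes only if $Y^j$ is a Gaussian regression on $X$. □

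## B Technical results

We use the following classical facts.

**(B1) Gaussian inequalities** (Boucheron *et al.*, 2013). Let $\varepsilon$ be a standard Gaussian vector. Then $\mathrm{Var}\,g(\varepsilon)\le\mathbb E\|\nabla g(\varepsilon)\|^2$. If $g$ is $L$-Lipschitz, then $\mathbb P(g>\mathbb Eg+L\sqrt{2x})\le e^{-x}$. The norm of an $n\times r$ standard Gaussian matrix exceeds $\sqrt n+\sqrt r+\sqrt{2x}$ with probability at most $e^{-x}$.

**(B2) Sanov's theorem** (Dembo and Zeitouni, 1998, Section 6.2). The level sets of $\mathrm{KL}[\cdot,\nu_0]$ are weakly compact. If $\nu_n$ is the empirical law of a sample from $\nu_0$ and $\mathcal F$ is weakly closed, then $\limsup n^{-1}\ln\mathbb P(\nu_n\in\mathcal F)\le-\inf_{\mathcal F}\mathrm{KL}[\cdot,\nu_0]$.

**(B3) Hypercontractivity** (Nelson, 1973). Let $g_\rho(x)=\mathbb E\,g(\sqrt\rho\,x+\sqrt{1-\rho}\,G')$ with $G'\sim\mathcal N$. For $\lambda>0$, $\|g_\rho\|_{L^{1+\lambda}(\mathcal N)}\le\|g\|_{L^{1+\rho\lambda}(\mathcal N)}$.

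**(B4) Conditional entropy power inequality** (El Gamal and Kim, 2011, Chapter 2). If $E\sim\mathcal N$ is independent of $(X,F)$, then $e^{2\,\mathrm{ent}(F+\sqrt\tau E\mid X)}\ge e^{2\,\mathrm{ent}(F\mid X)}+2\pi e\tau$.

**(B5) Wishart matrices** (Muirhead, 1982, Section 3.2). A standard $n\times n$ Wishart matrix with $d\ge n$ degrees of freedom has density proportional to $(\det W)^{(d-n-1)/2}e^{-\operatorname{tr}W/2}$. Its determinant is distributed as a product of independent $\chi^2_k$ variables, $k=d-n+1,\dots,d$.

**(B6) The knockoff filter** (Barber and Candès, 2015; Candès *et al.*, 2018, Lemma 3.3 and Theorem 3.4). If the law of $(W_j)$ is unchanged by changing the signs of any set of null coordinates, the threshold rule of Section 4.3 has $\mathrm{FDR}\le\alpha$.

*Proof of Proposition 3.* Let $\Delta(\tau)=\mathrm{ent}(P)-\mathrm{ent}(P_\tau)$ and $v_0=ve^{-2D_j}$. By (B4), $\tau<v_0$ and

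$$\Delta(\tau)\ge-\tfrac12\ln(1-\tau/v_0).\tag{12}$$

Decomposing each entropy along the component label gives

$$\Delta(\tau)=-\tfrac12\sum_kp_k\ln(1-\tau/\tau_k)-\{\mathcal E(P)-\mathcal E(P_\tau)\}.\tag{13}$$

Moreover, $0\le\mathcal E(P_\tau)\le\mathcal E(P)$ by the data processing inequality.

For (b), take $\tau=1/\gamma$ and $m=b=\sqrt\gamma$. Then $\Phi=\Delta(\tau)$, and (13) applies.

For (c), let $0<w\le v$, $\theta=v/w$ and $x=\tau/w$. Then

$$\frac{v-\tau}{\tau(1-\tau/w)}=\frac\theta x+\frac{\theta-1}{1-x}.$$

The infimum over $0<x<1$ is $(\sqrt\theta+\sqrt{\theta-1})^2$, and half its logarithm is $\operatorname{arccosh}\sqrt\theta$. Insert (12) in (5) with $w=v_0$, and then insert (13) with $w=\tau_\ast$.

For (a), rescale $Y^j$ so that $v_0=1$. This replaces $\gamma$ by $\gamma'=\gamma v_0$, which is at most the original $\gamma v$, and it makes $v=e^{2D_j}$. Put

$$x=m^2\tau(1-\tau),\qquad\delta=m-b,\qquad\eta=m\tau-\delta.$$

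We have the identity $\delta^2(1-\tau)+b^2\tau=x+\eta^2$. Together with (12), it gives

$$2\Phi\ge(x-1-\ln x)+(v-1)\delta^2+\eta^2.$$

If $x\le1/2$, the first term is at least $\ln2-1/2>2/11$.

Otherwise, let $z=|\delta|+|\eta|$. Then

$$\tfrac12<x\le m\cdot m\tau=(b+\delta)(\eta+\delta)\le(\sqrt{\gamma'}+z)z,$$

so $z^2\ge1/\{4(1+\gamma')\}$. By the Cauchy–Schwarz inequality, $(v-1)\delta^2+\eta^2\ge(1-1/v)z^2$. Both cases give (a). □
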